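# One Reduction for the Complexity of Optimal Sampling in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which sites of a Hidden Markov Random Field (HMRF) should be observed so that the *Most Probable Explanation* (MPE) is as likely as possible to be correct? Peyrard, Sabbadin and Niaz classified this problem when the partition function is known: it is i) NP-complete for a fixed sample size, ii) not approximable within any constant ratio unless P = NP, and iii) PP-hard for arbitrary sample sizes. This article derives the three lower bounds from one calculation on one field, made of coin tosses. The field is normalised by construction, and no inapproximability theorem is used.

## 1 INTRODUCTION

When only a few sites of a random field can be inspected, the choice of these sites determines how reliably the whole field can be restored. Peyrard, Sabbadin and Niaz [10] measure a choice by the expected posterior probability of the MPE. They analyse the resulting optimisation problem with two separate reductions and an inapproximability theorem of Håstad [7].

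One experiment is enough. Draw a random truth assignment for a formula. Then toss some coins for each clause, biased if the clause is satisfied and fair otherwise. Biased coins are easier to guess, so satisfying assignments outweigh the others in the MPE criterion. If the sensors show nothing, the optimal value is the *maximum* of these weights, and it tells whether the formula has a model. If they show the assignment, it is their *sum*, and it counts the models.

We first state the problem and the theorem (Section 2), then give the proof (Section 3). Earlier work is discussed at the end (Section 4).

## 2 THE SAMPLING PROBLEM

### 2.1 Fields and sensors

**Definition 1 (HMRF)** *Let $G=(V,E)$ be a graph. The hidden vector $X\in\{0,\dots,k-1\}^V$ has distribution*
$$P(x)=\frac1Z\prod_c\psi_c(x_c),$$
*where the potentials $\psi_c$ are positive functions on cliques of $G$. Each site $i$ has a sensor, whose output $Y_i$ takes at most $l$ values. Given $X=x$, the outputs are independent, with distributions $P_i(y_i\mid x_i)$.*

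Potentials and sensors are given as tables, and a clique without a table has potential 1. All numbers are rationals written in binary. As in [10], $Z$ is known: its correct value is part of the input.

### 2.2 Value of a sample

A *sample* is a set $\sigma$ of sites. It has cost $\gamma(\sigma)=\sum_{i\in\sigma}\gamma_i$, with $\gamma_i\ge0$. Its value is the expectation of $\max_xP(x\mid Y_\sigma)$, less its cost:
$$U(\sigma)=-\gamma(\sigma)+\sum_{y_\sigma}\max_x\Big[P(x)\prod_{i\in\sigma}P_i(y_i\mid x_i)\Big].\tag{1}$$

**Definition 2 (Optimisation and decision problems)** *An instance consists of an HMRF, costs, a set $W\subseteq V$ of accessible sites and a budget $K\le|W|$. Problem $\mathcal O$ is to maximise $U(\sigma)$ subject to $\sigma\subseteq W$ and $|\sigma|\le K$. Its optimum is written $U^*$. Problem $\mathcal D$ asks whether $U^*\ge\mu$, for a given $\mu$.*

The following statement gathers Propositions 4, 6 and 8 of [10].

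**Theorem 1 (Complexity of optimal sampling)**

*i) For every fixed $K\ge0$, $\mathcal D$ is NP-complete.*

*ii) Assume P ≠ NP. For every fixed $K\ge0$ and $\rho\ge1$, no polynomial-time algorithm always returns a number in $[U^*/\rho,\,U^*]$. Hence $\mathcal O$ is not in APX.*

*iii) When $K$ is part of the input, $\mathcal D$ is PP-hard.*

*The lower bounds already hold for binary variables, zero costs and $Z=1$.*

As in the proof given in [10], item ii) concerns the value. It excludes membership in APX because that class requires an objective computable in polynomial time, so that an approximate solution yields an approximate value.

## 3 COMPUTATIONAL COMPLEXITY

Write $\#\phi$ for the number of models of a 3-CNF formula $\phi$. We use only the standard complete problems for the two classes. Deciding whether $\#\phi\ge1$ is NP-complete [6]. Deciding whether $\#\phi\ge s$, for an input integer $s$, is PP-complete (Gill and Simon; see [3, Section 1]).

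### 3.1 The coin field of a formula

**Definition 3 (Coin field)** *Let $\phi$ be a 3-CNF with $n$ variables and $m$ clauses, and let $t\ge1$ be an integer. The hidden vector is $X=(A,B)$, where:*

- *$A$ is uniform on $\{0,1\}^n$.*
- *$B$ consists of $2t$ coins per clause, independent given $A$. A coin shows 1 with probability $4/5$ if $A$ satisfies its clause, and with probability $1/2$ otherwise.*

*Costs are zero, and $W$ is the set of the $n$ sites of $A$. The sensors are either all* blind *($Y_i=0$) or all* exact *($Y_i=X_i$).*

This is an HMRF. Its potentials are the constant $1/2$ for each $A_i$, and the conditional table of each coin, placed on a clique formed by the coin and the variables of its clause. They are positive and their product is a probability distribution, so $Z=1$. The field and the number
$$\lambda=2^{-n}(4/5)^{2tm}$$
can be written down in time polynomial in $n$, $m$ and $t$.

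**Proposition 1 (Value of the coin field)** *Let $w(a)=\max_bP(a,b)/\lambda$. Then $w(a)=1$ if $a$ satisfies $\phi$, and $0<w(a)<2^{-t}$ otherwise. Moreover,*
$$U^*=\lambda\max_a w(a)\quad\text{for blind sensors and any }K\le n,\tag{2}$$
$$U^*=\lambda\sum_a w(a)\quad\text{for exact sensors and }K=n.\tag{3}$$

**Proof:** Given $a$, the best $b$ puts each coin on a most likely face, which has probability $4/5$ or $1/2$. If $a$ violates $u$ clauses, this gives $w(a)=(5/8)^{2tu}$. The first claim follows because $(5/8)^2<1/2$.

Blind sensors have one possible output, so (1) equals $\max_xP(x)$ for every $\sigma$. This proves (2). For exact sensors, (1) reads
$$U(\sigma)=\lambda\sum_{y_\sigma}\ \max_{a:\,a_\sigma=y_\sigma}w(a)\le\lambda\sum_aw(a),$$
with equality when $\sigma=W$. This proves (3). □

### 3.2 Fixed sample size

**Proposition 2 (NP-completeness)** *Item i) of Theorem 1 holds.*

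**Proof:** Add unused variables to $\phi$ until $n\ge K$, and take blind sensors and $t=1$. By (2), $U^*\ge\lambda$ exactly when $\phi$ is satisfiable. So $\mathcal D$ is NP-hard.

For membership in NP, guess an admissible $\sigma$ and one $x$ for each of the at most $l^K$ terms of (1). Evaluate (1) with these guesses in place of the maxima, and accept if the result is at least $\mu$. The result never exceeds $U(\sigma)$, and equals it for the best guesses. The evaluation is a polynomial-size sum of polynomial-size products of rationals from the input, so it takes polynomial time. □

### 3.3 Inapproximability for fixed sample size

**Proposition 3 (No constant ratio)** *Item ii) of Theorem 1 holds.*

**Proof:** Use the same instance with $2^t\ge\rho$. By (2), $U^*=\lambda$ if $\phi$ is satisfiable, and $U^*<\lambda/\rho$ otherwise. A number in $[U^*/\rho,\,U^*]$ is therefore at least $\lambda/\rho$ exactly when $\phi$ is satisfiable. □

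### 3.4 Arbitrary sample size

**Proposition 4 (PP-hardness)** *Item iii) of Theorem 1 holds.*

**Proof:** Take exact sensors and $t=K=n$. Each model has weight 1. The other assignments, at most $2^n$ in number, each weigh less than $2^{-n}$. So (3) gives
$$\#\phi\le U^*/\lambda<\#\phi+1.$$
For an integer $s$, it follows that $\#\phi\ge s$ exactly when $U^*\ge\lambda s$. □

This completes the proof of Theorem 1.

## 4 CONCLUDING REMARKS AND RELATED WORK

**Comparison with the original proof.** In [10], item i) uses a MAX 2-SAT field with exponential potentials, item ii) adds an appeal to [7], and item iii) is sketched with a second field. Here a single field with three rational entries, $1/5$, $1/2$ and $4/5$, gives all three lower bounds.

The coin field also closes two gaps. First, both reductions of [10] use $Z$ without computing it. In the second one all sites are read exactly, so $U(V)=1$ and the answer depends only on the supplied value of $Z$. The reductions above produce the whole instance, $Z$ included, in polynomial time. Second, the PP-hardness sketch starts from the question whether a 3-CNF has more than $2^{n-1}$ models. Akmal and Williams have since shown that this question is in P [3, Theorem 1.4], which is why the threshold $s$ is part of the input here.

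**Earlier work.** The NP certificate is that of [10], as is the idea of giving the non-models a total weight below 1. Uniform variable nodes with clause nodes as children go back to Cooper [5]. Widening a gap by repetition is classical [6].

For Bayesian networks, Shimony [11] proved MPE NP-hard. Hardness of ratio approximation was proved in [1], and for bounded probabilities in [2]. These are the closest precedents for the blind case. For undirected models with no partition function supplied, see [9]. Counting hardness is known for the value of information with local rewards [8], and for the min-entropy leakage of Boolean programs [12]. None of these results is used above. What this article adds is the observation that one normalised positive field yields both (2) and (3).

**Pairwise fields.** Theorem 1 does not restrict the cliques, but the first reduction of [10] happens to be pairwise. The coin field can be made pairwise for items i) and ii) too. Start from the NP-complete question whether a graph with $m$ edges has a cut of size at least $\nu$ [6]. Use its edges $uv$ in place of clauses, with the coin table
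$$P(b\mid a_u,a_v)=\tfrac1{20}\,\big(4+[a_u=a_v]\big)\big(1+[b=a_u]\big)\big(1+[b\ne a_v]\big),$$
where brackets denote indicators. This is a product of pairwise potentials. The faces have probabilities $4/5$ and $1/5$ if the edge is cut, and $1/2$ otherwise, so the calculation of Proposition 1 is unchanged. Put $\mu=\lambda(5/8)^{2t(m-\nu)}$. With blind sensors, $U^*\ge\mu$ if the cut exists, and $U^*<2^{-t}\mu$ otherwise.

**The other approximability statements of [10].** Its Proposition 5 is argued as membership in NPO [4] together with NP-hardness. Both follow from Proposition 2 above, with the certificates as feasible solutions.

Its Proposition 7 is a separate, instance-dependent guarantee and is not reproved here. For general cliques it in fact fails unless P = NP. At $\sigma=\emptyset$ it promises the ratio $\kappa^{0.23}$, where $\kappa=\prod_c(\max\psi_c/\min\psi_c)$. Given $m$ three-variable linear equations modulo 2, let $M$ be the largest number that can hold together. It is NP-hard to distinguish $M\ge0.99m$ from $M\le0.51m$ [7]. Give each equation one coin, showing 1 with probability $21/40$ if the equation holds and $1/2$ otherwise. Then $Z=1$, $\kappa=(21/19)^m$ and $U(\emptyset)=2^{-n-m}(21/20)^M$. The two cases differ by a factor of at least
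$$(21/20)^{0.48m}>e^{0.0234m}>\kappa^{0.23},$$
so the promised algorithm would distinguish them. This argument does not settle the pairwise case of that proposition.
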